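\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\clip}{\operatorname{clip}}

\title{Randomly Sparsified Gradients Match the Best Preconditioner\\ in Differentially Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sparsification (RS) deletes a random set of gradient coordinates before differentially private stochastic gradient descent (DP-SGD) clips and adds noise. It helps in experiments, but its analysis has left open whether it can beat a well-tuned DP-SGD. For every set of sparsification rates, we determine up to logarithms how many examples are needed to find a stationary point of a high-dimensional smooth non-convex objective from RS releases. Suppose that the gradient deviations have coordinate-wise bounds with a given sum, and that these deviations dominate the cost. Then the dimension enters the sample complexity as $d^{1/2}$ without sparsification, as $d^{1/4}$ with the best single rate, as $d^{1/(4J)}$ with $J$ rates, and only logarithmically when the rate is swept through all scales. The lower bounds allow arbitrary clipping thresholds and arbitrary post-processing. The sweep uses no knowledge of the individual coordinate scales, yet no per-example preprocessing beats it by more than logarithms, even one that knows them. The results extend to moment assumptions. For coordinates with infinite variance, RS with the plain SGD update already beats every tuning of DP-SGD by a polynomial factor, whose exponent we identify.
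\end{abstract}

\section{Introduction}
A trained model can expose the records it was trained on. Differential privacy (DP) limits this exposure by requiring that no single record changes the distribution of the output by much.

\begin{definition}[$(\varepsilon,\delta)$-DP \citep{dwork}]
A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all events $S$ and all datasets $X,X'$ that differ by one record.
\end{definition}

DP-SGD \citep{abadi} obtains this guarantee by clipping each individual gradient, $\clip_C(g):=g\min(1,C/\|g\|)$, and adding Gaussian noise to the sum. \citet{zhu} proposed to first apply a uniformly random mask $m\in\{0,1\}^d$ that deletes a fraction $r$ of the coordinates. One step on a batch $\mathcal B$ then releases
\begin{equation}\label{eq:rs}
\sum_{i\in\mathcal B}\clip_C(m\odot g_i)+m\odot\cN(0,C^2\sigma^2I_d).
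\end{equation}
They found that this random sparsification improves accuracy, that it helps to vary $r$ during training (``gradual cooling''), and that ranking the coordinates does no better than choosing them at random.

Their explanation compares two upper bounds. The comparison involves a factor $\kappa\in(1-r,1)$ that the analysis does not determine. For the value $\kappa=\sqrt{1-r}$ that they suggest, the advantage in the bound disappears once the learning rate is retuned. They leave lower bounds for future work. Can discarding coordinates blindly achieve something that no tuning of DP-SGD can, and if so, how much?

\subsection{Our contribution}
We answer this question for smooth non-convex objectives, without any symmetry assumption on the gradients. Let $\tau_j$ be the size of the deviation of individual gradients from their mean in coordinate $j$. The vector $\tau$ is unknown and may change from point to point.

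\begin{enumerate}
\item \emph{The value of every set of rates} (Theorem~\ref{thm:main}). The sample complexity of RS is the optimal one multiplied by an explicit factor that depends on the rates in use. Table~\ref{tab} lists its values. In particular, the best single rate is polynomially better than both extremes, which are keeping all coordinates and keeping one.
\item \emph{Cooling matches the best preconditioner} (Theorem~\ref{thm:profile}). For bounded deviations, sweeping the rate replaces the factor $\sqrt d\,\|\tau\|_2$ in the complexity of DP-SGD by $\|\tau\|_1$. No tuning of DP-SGD avoids the former. Up to logarithms and a condition on the few largest $\tau_j$, no preprocessing that knows $\tau$ improves on the latter.
\item \emph{A separation for the plain update} (Theorem~\ref{thm:plain}). If all coordinates have the same scale but only moments of order $a<2$, then RS with the ordinary SGD step gains the factor $(1-r)^{1/a-1/2}$, and this exponent is tight. For $a\ge2$ and equal scales there is no polynomial gain.
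\end{enumerate}

The first two results use the release \eqref{eq:rs} unchanged but combine releases by medians. The lower bounds give the competing methods complete freedom in how to combine their releases.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Method & Bounded deviations & Bounded variances\\
\midrule
DP-SGD, any thresholds and post-processing & $d^{1/2}$ & $d^{1/4}$\\
RS with the best single rate & $d^{1/4}$ & $d^{1/6}$\\
RS with the best $J$ rates & $d^{1/(4J)}$ & $d^{1/(6J)}$\\
RS with all dyadic rates & $1$ & $1$\\
Any per-example preprocessing & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Dimension factor in the sample complexity in the regime of Theorem~\ref{thm:main}, for given $\|\tau\|_1$ (left) or $\|\tau\|_{4/3}$ (right). Each entry is both an upper and a lower bound, up to logarithms.}
\label{tab}
\end{table}

\paragraph{Paper organization:} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} states the results. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:lower} gives the inequality behind all the lower bounds. The proofs are in the Appendix.

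\section{Related works}\label{sec:related}
The closest work is that of \citet{zhu}, whose bounds build on the analysis of clipping under nearly symmetric deviations by \citet{chenwu}. \citet{zhangxie} study a two-phase private method that also masks before clipping. \citet{chensecagg} show that random projections can save communication while preserving the order of the error. \citet{he} and \citet{bu} study clipping in fixed groups of coordinates. We know of no earlier proof that random masks outperform all tunings of DP-SGD.

Another line of work adapts the noise to unequal coordinate scales by explicit rescaling. This includes the methods of \citet{pichapati} and \citet{asi} for optimization, and those of \citet{plan} and \citet{dagan} for mean estimation. The benchmark $\|\tau\|_1$ comes from this literature. These methods are given the scales or estimate them from the data. We show that random masks and ordinary Euclidean clipping reach the same benchmark. \citet{ghazi} obtain nearly dimension-free bounds under the different assumption of sparse individual gradients.

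For heavy tails, \citet{zhangheavy} observed that coordinate-wise clipping has better non-private upper bounds than norm clipping. \citet{kamath} treat private convex optimization under coordinate-wise moments, and \citet{das} analyze non-convex DP-SGD under moments of the Lipschitz constants.

Our proofs borrow several ideas. Subsampling coordinates at geometric rates is due to \citet{indyk}, and medians that suppress collisions to \citet{charikar}. Choosing a scale by intersecting confidence intervals goes back to \citet{lepski} and \citet{gn}. Our hard instance uses the chains of \citet{carmon} and the dilution of gradients of \citet{arjevani}. \citet{menart} account for information one hidden vector at a time to bound the running time of private convex optimization, and we do so for sample complexity.

\section{The value of random sparsification for DP-SGD}\label{sec:results}
\paragraph{Notation \& Terminology}
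A dataset consists of $n$ continuously differentiable losses $\ell_i:\R^d\to\R$, and $n$ is public. The objective $\cL:=\frac1n\sum_i\ell_i$ is $G$-smooth and satisfies $\cL(0)-\inf\cL\le\Delta$. The goal is a point with $\|\nabla\cL\|\le\alpha$, where $\|\cdot\|$ is the Euclidean norm. We put $K:=G\Delta/\alpha^2$ and assume $K\ge1$. For a moment order $a\in(1,\infty]$, the \emph{profile} at $w$ is
\[
\tau_j(w):=\Big(\frac1n\sum_i|\partial_j\ell_i(w)-\partial_j\cL(w)|^a\Big)^{1/a},\qquad j=1,\dots,d,
\]
with the maximum over $i$ when $a=\infty$. Define
\[
\eta:=1-\frac1a,\qquad s:=\frac2{1+\eta}.
\]
Thus $(\eta,s)=(1,1)$ for bounded deviations and $(\frac12,\frac43)$ for bounded variances. We describe a mask by its \emph{keep rate} $p=1-r\in\{1/d,2/d,\dots,1\}$ and identify it with the set of kept coordinates. Constants may depend on $a$, and $\tilde O,\tilde\Omega$ hide powers of $\log(ndK)$.

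\begin{definition}\label{def:method}
A \emph{first-order method with budget} $\rho\le1$ fixes a number of steps $T$, sampling rates $q_t\in(0,1]$ and noise multipliers $\sigma_t\ge1$, such that $\rho_t:=q_t^2/\sigma_t^2$ satisfies $\sum_t\rho_t\le\rho$. At step $t$ it uses its own coins and the earlier releases to choose a point $w_t$ and a map $\psi_t$ from $\R^d$ into a Euclidean unit ball. It then receives
\[
\sum_{i\in\mathcal B_t}\psi_t(\nabla\ell_i(w_t))+\cN(0,\sigma_t^2I),
\]
where the unobserved batch $\mathcal B_t$ contains each example independently with probability $q_t$. A step may instead run any mechanism on the $n$ gradients at $w_t$ that is $\rho_t$-zCDP \citep{bun} under replacement of one gradient. At the end the method outputs any point $\hat w$.

For a set $P$ of keep rates, a \emph{$P$-method} uses only steps of the Gaussian form, with
\[
\psi_t(g)=\frac{m_t\odot g}{h_t(\|m_t\odot g\|)},\qquad h_t>0\text{ is $1$-Lipschitz and }h_t(x)\ge x .
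\]
Each $m_t$ is uniform among the masks of a rate $p_t\in P$ fixed in advance. The masks are part of the method's coins and may depend on each other arbitrarily. A method \emph{solves} a class of datasets if $\Pr[\|\nabla\cL(\hat w)\|\le\alpha]\ge2/3$ on each of them.
\end{definition}

The choice $h_t(x)=\max(C_t,x)$ gives \eqref{eq:rs}, up to scaling and irrelevant noise outside the mask. The choice $h_t(x)=C_t+x$ gives normalized variants. Masks may be reused for an epoch. The $\{1\}$-methods, which we call \emph{dense}, include DP-SGD with adaptive thresholds, momentum, Adam, or any denoising of the releases. General first-order methods also include recentering, preconditioning, projections and ranked masks.

The budget is the quantity that the moments accountant of \citet{abadi} converts into a guarantee, with $\rho\asymp\varepsilon^2/\log(1/\delta)$. Our algorithms use $q_t=1$. They are therefore $\rho/2$-zCDP under addition or removal of a record, and hence $(\rho/2+\sqrt{2\rho\ln(1/\delta)},\delta)$-DP on all datasets \citep{bun}.

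As usual for non-convex lower bounds, ours need enough dimensions. With a sufficiently large constant $c_0$, they assume
\begin{equation}\label{eq:H}
n\ge2,\qquad K\ge c_0,\qquad Kb\le d,\qquad\text{where } b:=\lceil c_0\ln(nd)\rceil .
\end{equation}
They place no limit on the number of steps.

\subsection{Random sparsification with a given set of rates}
Define
\begin{equation}\label{eq:R}
\phi(u,p):=\max\big\{(u/p)^{1/2},\,(p/u)^{\eta/2}\big\},\qquad R(P):=\max_{1/d\le u\le1}\ \min_{p\in P}\ \phi(u,p),
\end{equation}
and
\[
n_*(\Lambda):=\sqrt{K/\rho}\,\Big(\frac\Lambda\alpha\Big)^{1/\eta}.
\]
For bounded deviations, $n_*(\Lambda)=\Lambda\sqrt{G\Delta}/(\alpha^2\sqrt\rho)$.

\begin{theorem}\label{thm:main}
Let $a\in[2,\infty]$ and $\alpha\le\Lambda d^{-\eta/2}$. Consider the datasets with $\|\tau(w)\|_s\le\Lambda$ for all $w$, and let $P$ be any nonempty set of keep rates.
\begin{enumerate}
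\item[(i)] A $P$-method solves this class as soon as $n$ exceeds $O\big(R(P)\,n_*(\Lambda)\log(2Kd)\big)$.
\item[(ii)] Under \eqref{eq:H}, every $P$-method that solves it has $n=\Omega\big(R(P)\,n_*(\Lambda)/\sqrt{\log(nd)}\big)$.
\item[(iii)] Under \eqref{eq:H}, every first-order method that solves it has $n=\Omega(n_*(\Lambda))$.
\end{enumerate}
\end{theorem}

For a single rate, \eqref{eq:R} gives
\begin{equation}\label{eq:single}
R(\{1-r\})=\max\big\{(1-r)^{-1/2},\ ((1-r)d)^{\eta/2}\big\}.
\end{equation}
In general, $\phi(u,p)\le R$ holds exactly for $u\in[pR^{-2/\eta},pR^2]$. Covering $[1/d,1]$ by $J$ such intervals requires $R\ge d^{\eta/(2J(1+\eta))}$, and geometrically spaced rates attain this up to a constant. The dyadic rates $P=\{2^i/d:1\le2^i\le d\}$ give $R(P)\le\sqrt2$. This yields Table~\ref{tab}.

For example, take $a=\infty$ and $G=\Delta=1$, with $\Lambda\approx1$ and $d\approx\alpha^{-2}$ up to logarithms. Then $n\sqrt\rho$ has order $\alpha^{-3}$ for dense methods, $\alpha^{-5/2}$ for one rate, and $\alpha^{-2}$ for all dyadic rates.

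\medskip\noindent\fbox{\parbox{0.98\linewidth}{
\begin{remark}
Equation~\eqref{eq:single} is a trade-off in the sample complexity itself, with an interior optimum at $1-r=d^{-\eta/(1+\eta)}$. It needs both clipping and noise, as \citet{zhu} suggested. Without clipping, a masked release is obtained from an unmasked one by deleting entries. Without noise, an unmasked full-batch release with a large threshold is the exact gradient.
\end{remark}}}

\subsection{Random sparsification against a known profile}
The advantage of cooling is not confined to a worst-case profile. For $\tau\in[0,\infty)^d$, let $\tau^\flat$ be $\tau$ with all entries capped at its $2b$-th largest entry.

\begin{theorem}\label{thm:profile}
Let $a\in[2,\infty]$ and fix any $\tau\in[0,\infty)^d$. Consider the datasets with $\tau_j(w)\le\tau_j$ for all $j$ and $w$.
\begin{enumerate}
\item[(i)] RS with dyadic rates solves this class with $\tilde O\big(n_*(\|\tau\|_s)+\sqrt{Kd/\rho}\big)$ examples. It depends on $\tau$ only through the number $\|\tau\|_s$.
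\item[(ii)] Under \eqref{eq:H}, every first-order method needs $\tilde\Omega\big(n_*(\|\tau^\flat\|_s)+\sqrt{Kd/\rho}\big)$ examples, even if it knows $\tau$.
\item[(iii)] Under \eqref{eq:H}, every dense method needs $\Omega\big(\sqrt{Kd/\rho}\,\|\tau\|_2/\alpha\big)$ examples, even if it knows $\tau$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) match whenever the $2b$ largest scales are within a polylogarithmic factor of each other. This holds for every fixed power law. For $a=\infty$ and $\tau_j=1/j$, cooling improves on every dense method by a factor $\tilde\Omega(\min\{\sqrt d,1/\alpha\})$.

\subsection{Random sparsification with the plain SGD update}
By \emph{plain RS} we mean SGD on the full-batch releases \eqref{eq:rs}, with a fresh mask at each step, a constant rate, threshold and step size, and a uniformly random iterate as output.

\begin{theorem}\label{thm:plain}
Let $a\in(1,\infty)$ and $\alpha\le\tau_0d^{1/(2a)}$. Consider the datasets with $\tau_j(w)\le\tau_0$ for all $j$ and $w$. For a keep rate $p$ put
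\[
n_p:=n_*(\tau_0d^{1/s})\cdot(pd)^{\max\{1/a-1/2,\ 0\}}.
\]
Plain RS with rate $p$ solves this class with $O(n_p)$ examples. Under \eqref{eq:H}, and if $K/\rho\ge c_0d^{2\eta}$ in the case $a<2$, every $\{p\}$-method needs $\Omega(n_p/\log(nd))$ examples.
\end{theorem}

\medskip\noindent\fbox{\parbox{0.98\linewidth}{
\begin{remark}
Both gains arise when a few coordinates dominate the norm of an individual gradient, so that clipping suppresses all the others. In Theorems~\ref{thm:main} and~\ref{thm:profile} the dominant coordinates are shared by the examples. In Theorem~\ref{thm:plain} they differ from one example to the next. A random mask often deletes them without having to find them.
\end{remark}}}

\section{Implementation of random sparsification with several rates}\label{sec:alg}
\subsection{Cooling at a fixed iterate}
Consider bounded gradients, and a coordinate that holds a share $u$ of $\|\tau\|_1$. The other coordinates kept by a mask of rate $p$ hold a share of at most about $p$. If $p\gg u$, they may dominate the norm. If $p\ll u$, our coordinate is seldom kept. At $p\approx u$ it is kept in a fraction $u$ of the releases, and a threshold of its own size usually clips nothing. In effect it receives a share $u$ of the privacy budget, which is the optimal allocation. A sweep over all rates serves every coordinate in this way.

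\subsection{Combining the releases}
Some masks keep a large coordinate and produce biased releases. Moreover, we do not know which rate suits which coordinate. Algorithm~\ref{alg} deals with the first problem by a median over masks and with the second by intersecting intervals. It evaluates each individual gradient once.

\begin{algorithm}[h]
\caption{Gradient estimate from RS releases}\label{alg}
\textbf{Input:} point $w$; rates $P$; scale $\Lambda'$; precision $N\ge\sqrt d$; repetitions $H\ge1$.
\begin{algorithmic}[1]
\For{$u=1,\frac12,\dots,2^{-\lfloor\log_2d\rfloor}$}
\State Choose $p\in P$ minimizing $\phi(u,p)$.
\State $C=11\Lambda'(\sqrt uN)^{1/a}\max(u,p)^{1/s}$,\quad $\sigma=n/(R(P)N\sqrt p)$.
\State Make $\lceil H/p\rceil$ full-batch releases \eqref{eq:rs} with independent masks of rate $p$, and divide them by $n$.
\State For each $j$, take the median of entry $j$ over the releases that kept $j$ (zero if there are none).
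\State Let $I_{j,u}$ be the closed interval of radius $23\Lambda'\sqrt uN^{-\eta}$ around this median.
\EndFor
\State For each $j$, intersect $I_{j,1},I_{j,1/2},\dots$ in turn, and output the midpoint $\hat g_j$ of the last nonempty intersection.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
Let $a\ge2$ and $\|\tau(w)\|_s+\|\nabla\cL(w)\|_s\le\Lambda'$. Algorithm~\ref{alg} uses budget at most $2H\log_2(2d)R(P)^2N^2/n^2$. With probability at least $1-d\log_2(2d)e^{-H/4}$ its output satisfies
\[
\|\hat g-\nabla\cL(w)\|\le92\Lambda'N^{-\eta}.
\]
\end{lemma}

The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:profile} follow by running normalized gradient descent with this estimate.

\section{Limits of sparsified and dense gradients}\label{sec:lower}
All our lower bounds come from one inequality. Fix a profile $\tau$ and disjoint sets of coordinates $W,V_1,\dots,V_Q$ of total size at most $3d/4$, where $|W|=2B$, $B\ge b$ and $1\le Q\le n/2$. The sets $V_l$ may be empty. The useful signal will lie on $W$, and large mean-zero deviations on the $V_l$. Fix $0\le\bar\tau\le\min_{j\in W}\tau_j$. With a constant $c_2\ge1$ specified in Appendix~\ref{app:instance}, put
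\begin{equation}\label{eq:eff}
\pi_*:=\min\Big\{1,\Big(\frac{c_2\alpha}{\bar\tau\sqrt B}\Big)^{1/\eta}\Big\},\qquad
e(m):=\min\bigg\{1,\ \frac{\alpha^2\pi_*^{-2\eta}\,|m\cap W|/B}{Q^{2/a}\min_l\sum_{j\in m\cap V_l}\tau_j^2}\bigg\}.
\end{equation}
Here $0/0=0$ and $x/0=\infty$ for $x>0$. The \emph{efficiency} $e(m)$ is small if the mask misses the signal or keeps enough of the large deviations. For a $P$-method let $\bar e:=\max_{p\in P}\E\,e(m)$, with $m$ uniform of rate $p$. For a general first-order method let $\bar e:=1$.

\begin{proposition}\label{prop}
Assume \eqref{eq:H}. If a method solves the class of datasets with $\tau_j(w)\le\tau_j$ for all $j$ and $w$, then
\[
\max(\pi_*n,Q)^2\,\rho\,\bar e\ \ge\ cKB
\]
for an absolute constant $c>0$. In particular, for $Q=1$ we have $\pi_*^2n^2\rho\bar e\ge cKB$.
\end{proposition}

The hard objective has $\Omega(K)$ stages, each of which requires learning $\Omega(B)$ secret bits. All stages reuse the coordinates $W$. This lets us charge each stage in full while keeping the profile fixed and the dimension small.

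\section{Discussion and conclusion}
Random masks give the clipped Gaussian mechanism access to information that no post-processing of dense releases recovers. The results also give provable counterparts to two observations of \citet{zhu}. Varying the rate is necessary, since any bounded number of rates loses a power of $d$. Once the rate is varied, choosing masks by ranking gains at most logarithmic factors on these classes.

\textbf{Scope and Limitations}: The bounds are tight only up to logarithms, so they do not quantify the gain at a constant rate such as $r=0.9$. The lower bounds require \eqref{eq:H} and apply to the methods and accounting of Definition~\ref{def:method}. They are not lower bounds for every $(\varepsilon,\delta)$-DP algorithm. As in \citet{zhu}, only the average loss is assumed smooth. Our cooling sweeps the rates at every iterate, whereas theirs does so once over the whole run. We have not tested Algorithm~\ref{alg} empirically.

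\appendix
\section*{Appendix}
Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:prop} proves Proposition~\ref{prop}, and Appendix~\ref{app:lower} derives the lower bounds from it. We repeatedly use $1/s=1/2+\eta/2$.

\section{Proofs of the upper bounds}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:est}}
Write $R=R(P)$, $\theta=\nabla\cL(w)$ and $g_i=\nabla\ell_i(w)$. There are at most $\log_2(2d)$ levels $u$. Each costs $\lceil H/p\rceil\,pR^2N^2/n^2\le2HR^2N^2/n^2$, which gives the budget.

Let $\tau'_j=(\frac1n\sum_i|g_{ij}|^a)^{1/a}\le\tau_j(w)+|\theta_j|$, so that $\|\tau'\|_s\le\Lambda'$. Let $u_j$ be the smallest level that is at least $(\tau_j'/\Lambda')^s$. Then $u_j\le2(\tau'_j/\Lambda')^s+2/d$, so $\sum_ju_j\le4$.

Fix $j$ and a level $u\ge u_j$. Put $M=(\sqrt uN)^{1/a}$ and $\delta_u=\Lambda'\sqrt uN^{-\eta}$. Given that a mask keeps $j$, it keeps each other coordinate with probability at most $p$. By Markov's inequality, with conditional probability at least $0.9$,
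\[
\|m\odot\tau'\|_s^s\le(u+10p)\Lambda'^s .
\]
Since $1\le s\le2$, this implies $\|m\odot\tau'\|_2\le11\Lambda'\max(u,p)^{1/s}=C/M$.

Consider such a mask. As $a\ge2$, Minkowski's inequality gives $(\frac1n\sum_i\|m\odot g_i\|^a)^{1/a}\le\|m\odot\tau'\|_2\le C/M$. If $a=\infty$, nothing is clipped. Otherwise at most a fraction $M^{-a}$ of the examples is clipped. By H\"older's inequality, the bias in entry $j$ is then at most
\[
\tau'_jM^{1-a}\le\Lambda'u^{1/s}(\sqrt uN)^{-\eta}=\delta_u .
\]
Next, $\max(u,p)^{1/s}/\sqrt p=u^{\eta/2}\phi(u,p)\le u^{\eta/2}R$. So the noise in entry $j$ has standard deviation
\[
C\sigma/n\le11\Lambda'(\sqrt uN)^{1/a}u^{\eta/2}/N=11\delta_u .
\]

Call a release that keeps $j$ \emph{accurate} if its entry $j$ is within $23\delta_u$ of $\theta_j$. This has conditional probability at least $0.9\cdot0.95>0.85$. Let $X$ be the number of accurate releases minus the number of inaccurate ones, among those that keep $j$. With $e^\lambda=\sqrt{0.85/0.15}$, independence gives
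\[
\Pr[X\le0]\le\E e^{-\lambda X}\le\big(1-p+2p\sqrt{0.85\cdot0.15}\big)^{\lceil H/p\rceil}\le e^{-H/4}.
\]
If $X>0$, then $\theta_j\in I_{j,u}$. By a union bound, this holds for all $j$ and all $u\ge u_j$ with the stated probability. The intersection for coordinate $j$ is then still nonempty at level $u_j$, so $\hat g_j\in I_{j,u_j}$ and $|\hat g_j-\theta_j|\le46\delta_{u_j}$. Summing squares and using $\sum_ju_j\le4$ completes the proof.\qed

\subsection{Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:profile}(i)}
We maintain a point $w$ and a bound $U\ge\|\nabla\cL(w)\|$, starting from $w=0$ and $U=\sqrt{2G\Delta}$. While $U>\alpha$, we call Algorithm~\ref{alg} with
\[
\Lambda'=2\Lambda U/\alpha,\qquad N=(3000\Lambda/\alpha)^{1/\eta}.
\]
The assumption $\alpha\le\Lambda d^{-\eta/2}$ gives $N\ge\sqrt d$ and $\|\nabla\cL(w)\|_s\le d^{\eta/2}U\le\Lambda U/\alpha$. So Lemma~\ref{lem:est} applies, and a successful call has error at most $U/16$. There are two cases.
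\begin{itemize}
\item If $\|\hat g\|\le7U/16$, then $\|\nabla\cL(w)\|\le U/2$, and we halve $U$.
\item Otherwise we move $w$ by $U/(4G)$ in the direction $-\hat g$ and double $U$. The new bound is valid by smoothness. The objective decreases by at least $\frac U{4G}\cdot\frac{3U}8-\frac{U^2}{32G}=\frac{U^2}{16G}$.
\end{itemize}
If all calls succeed, there are at most $16K$ moves and at most $16K+\frac12\log_2(2K)+1$ halvings. So the loop ends within $\lfloor35K\rfloor$ calls, at a point with $\|\nabla\cL(w)\|\le\alpha$.

We always make exactly $\lfloor35K\rfloor$ calls, ignoring those after termination. The rates and noise multipliers do not depend on $\Lambda'$, so the schedule is fixed in advance and this is a $P$-method. Some $H=O(\log(2Kd))$ makes all calls succeed with probability at least $0.99$. The total budget is at most $70KH\log_2(2d)R(P)^2N^2/n^2$, which is at most $\rho$ for the stated $n$. In particular every noise multiplier is at least $1$.

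For Theorem~\ref{thm:profile}(i), apply this result with dyadic rates and $\Lambda=\max\{\|\tau\|_s,\alpha d^{\eta/2}\}$.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:plain}}
Put $X=\tau_0\sqrt d/\alpha$. The assumption on $\alpha$ says that $X^{1/\eta}\ge\sqrt d$. Choose
\[
M=(10X)^{1/(a-1)},\qquad C=4M\tau_0(pd)^{1/\min(a,2)} .
\]
Then $M^a\ge10$ and $C/\alpha\ge MX/\sqrt d\ge1$.

Fix $w$ and a mask. Write $\theta=\nabla\cL(w)$, $\theta'=m\odot\theta$, $\xi_i=m\odot(\nabla\ell_i(w)-\theta)$ and $\bar g=\frac1n\sum_i\clip_C(\theta'+\xi_i)$. We have $(\frac1n\sum_i\|\xi_i\|^a)^{1/a}\le C/(4M)$, by $\|\cdot\|_2\le\|\cdot\|_a$ if $a\le2$ and by Minkowski's inequality otherwise. Hence $\|\xi_i\|\le C/4$ for all but a fraction $M^{-a}\le0.1$ of the examples.

\emph{Case 1: $\|\theta'\|\le3C/4$.} Only exceptional examples are clipped, so the bias in a kept coordinate is at most $0.1|\theta_j|+\tau_0M^{1-a}$. Since $\sqrt{pd}\,\tau_0M^{1-a}=\sqrt p\,\alpha/10$,
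\[
\langle\theta,\bar g\rangle\ge0.9\|\theta'\|^2-\|\theta'\|\sqrt p\,\alpha/10\ge\|\theta'\|^2/4-p\alpha^2/100 .
\]

\emph{Case 2: $\|\theta'\|>3C/4$.} A non-exceptional clipped gradient has norm at least $C/2$, and its angle with $\theta'$ has cosine at least $\sqrt{8/9}>0.94$. So $\langle\theta,\bar g\rangle\ge(0.9\cdot0.47-0.1)C\|\theta'\|\ge C\|\theta'\|/4$.

If $\|\theta\|>\alpha$, the number $x=\alpha\|\theta'\|/\|\theta\|$ is at most $\min(\|\theta'\|,C)$, and $\E_mx^2=p\alpha^2$. Combining the cases,
\[
\E_m\langle\theta,\bar g\rangle\ge\frac{p\alpha^2}4\mathbf 1\{\|\theta\|>\alpha\}-\frac{p\alpha^2}{100}.
\]
Run $T=\lceil\rho n^2/(pd)\rceil$ steps with $\sigma^2=T/\rho$, applying step size $\gamma$ to the release divided by $n$. This vector has second moment at most $C^2+pdC^2\sigma^2/n^2\le2pdC^2T/(\rho n^2)$. Summing the descent inequality gives
\[
\frac{p\alpha^2}4\Pr[\|\nabla\cL(\hat w)\|>\alpha]\le\frac{p\alpha^2}{100}+\frac\Delta{\gamma T}+\gamma T\frac{GC^2pd}{\rho n^2}.
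\]
For the best $\gamma$, the last two terms sum to $2C\sqrt{G\Delta pd/\rho}/n$. So the failure probability is at most $0.2$ once
\[
n\ge\frac{50C\sqrt{G\Delta pd/\rho}}{p\alpha^2}=200\sqrt{Kd/\rho}\;MX\,(pd)^{\max\{1/a-1/2,0\}}.
\]
This is $O(n_p)$, because $MX=O(X^{1/\eta})$ and $n_*(\tau_0d^{1/s})=\sqrt{Kd/\rho}\,X^{1/\eta}$.\qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
All constants in this section are absolute, and $c_0$ is chosen after them.

\subsection{Information in one release}
\begin{lemma}\label{lem:kl}
Let $(\psi_i)$ and $(\psi_i')$ be two lists of vectors in the unit ball. Suppose that they differ in at most $n_0\ge1$ positions, each by at most $\zeta$ in norm. Sample with rate $q$, sum, and add $\cN(0,\sigma^2I)$ with $\sigma\ge1$. The Kullback--Leibler (KL) divergence between the two resulting laws is at most $23n_0^2\zeta^2q^2/\sigma^2$.
\end{lemma}
\begin{proof}
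The common positions contribute an independent summand, so by data processing we may discard them. Let $X\sim\mathrm{Bin}(n_0,q)$ be the batch size and $\mu=qn_0$. Given the batch, the divergence is at most $X^2\zeta^2/(2\sigma^2)$. If $\mu\ge1/2$, then $\E X^2\le3\mu^2$, and joint convexity finishes the proof.

Suppose $\mu<1/2$. By joint convexity we may treat the events $X\ge2$ and $X\le1$ separately. The first contributes at most $\mu^2\zeta^2/\sigma^2$, since $\E[X^2;X\ge2]\le2\E X(X-1)\le2\mu^2$.

Let $\varphi_v$ be the density of $\cN(v,\sigma^2I)$. Given $X\le1$, the law is $\lambda_0\varphi_0+\lambda\sum_i\varphi_{\psi_i}$, where $\lambda/\lambda_0=q/(1-q)\le2q$. The derivative of $v\mapsto\varphi_v/\varphi_0$ in a direction $h$ has squared $L^2(\varphi_0)$-norm
\[
e^{\|v\|^2/\sigma^2}\big(\|h\|^2/\sigma^2+\langle v,h\rangle^2/\sigma^4\big)\le2e\|h\|^2/\sigma^2\qquad(\|v\|\le1).
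\]
Bounding KL by $\chi^2$, the divergence given $X\le1$ is at most
\[
\frac{\lambda^2}{\lambda_0}\int\frac{\big(\sum_i(\varphi_{\psi_i}-\varphi_{\psi'_i})\big)^2}{\varphi_0}\le4q^2n_0^2\cdot\frac{2e\zeta^2}{\sigma^2}.
\]
Finally, $1+8e<23$.
\end{proof}

For a $\rho_t$-zCDP step, group privacy \citep{bun} bounds the divergence by $n_0^2\rho_t$ when $n_0$ gradients change. So the conclusion of the lemma with $\zeta=2$ holds for every step of a first-order method. For a $P$-method we can often take a smaller $\zeta$, because
\begin{equation}\label{eq:lip}
\Big\|\frac g{h(\|g\|)}-\frac{g'}{h(\|g'\|)}\Big\|\le\frac{\|g-g'\|}{h(\|g\|)}+\frac{\|g'\|\,|h(\|g\|)-h(\|g'\|)|}{h(\|g\|)h(\|g'\|)}\le\frac{2\|g-g'\|}{\|g\|}.
\end{equation}

\subsection{The hard objective}
Let $K_0=\lfloor c_1K\rfloor$, with $c_1\le1/4$ chosen below. Split $W$ into a \emph{key block} and a \emph{payload block} of $B$ coordinates each. By \eqref{eq:H}, we can find $K_0$ disjoint \emph{password blocks} of $b$ coordinates each outside $W$ and the $V_l$.

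For a block of size $h$ and $v\in\{\pm1\}^h$, define the \emph{match} of $w$ with $v$ as
\[
\frac1h\sum_jv_j\tanh(\sqrt h\,w_j)\in(-1,1),
\]
the sum running over the block. Its partial derivatives are at most $1/\sqrt h$ in absolute value, and its Hessian has norm at most $1$. For fixed $w$ and uniform $v$, Hoeffding's inequality gives
\begin{equation}\label{eq:guess}
\Pr[\text{match}\ge0.5]\le e^{-h/8}.
\end{equation}

Each stage $k=1,\dots,K_0$ has three secret sign vectors: a key, a payload and a password. All secrets are uniform and independent. Let $y_k,x_k,z_k$ be the matches with them on the key block, the payload block and the $k$-th password block, respectively.

Call the keys \emph{separated} if any two have inner product at most $B/5$. This has probability at least $1-K_0^2e^{-B/50}\ge0.99$. Two separated keys agree in at most $0.6B$ positions, so $y_k+y_l<1.2$ for $k\ne l$. Hence
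\begin{equation}\label{eq:one}
\text{at every point, at most one $k$ has }y_k\ge0.6 .
\end{equation}

Fix smooth nondecreasing functions $\Gamma$ and $\Phi$ on $\R$. We require $\Gamma=0$ on $(-\infty,0.6]$, $\Gamma=1$ on $[0.7,\infty)$, $\Phi=0$ on $(-\infty,0.5]$, and $\Phi'\ge1$ on $[0.6,0.7]$. Put $A_1=1+\|\Gamma'\|_\infty$ and $A_2=1+2\|\Gamma'\|_\infty(A_1+2)$. With $\gamma_0=1$ and $\gamma_l=\Gamma(z_l)$, define $f=f_1+f_2$ by
\begin{align*}
\chi_k&=\gamma_{k-1}\prod_{l=k}^{K_0}(1-\gamma_l),\\
f_1&=\frac1{200}\sum_{j\text{ in a block}}w_j^2-A_2\sum_{k=1}^{K_0}\Phi(z_k)-\sum_{k=1}^{K_0}\chi_k\big[A_1y_k+\Gamma(x_k)(1+z_k)\big],\\
f_2&=-\sum_{k=1}^{K_0}\Gamma(y_k)\,x_k .
\end{align*}
Entering password $k-1$ makes the gradient point to key $k$. Entering that key makes it point to payload $k$, and entering that payload makes it point to password $k$.

\begin{lemma}\label{lem:f}
Suppose that the keys are separated. Then $f$ is $D$-smooth and $f(0)-\inf f\le DK_0$, for an absolute constant $D$. Moreover, $\|\nabla f(w)\|\le1/200$ implies $z_{K_0}>0.7$.
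\end{lemma}
\begin{proof}
Toss independent coins with head probabilities $\gamma_0,\gamma_1,\dots,\gamma_{K_0}$. Then $\chi_k$ is the probability that the last head is coin $k-1$, so $\sum_k\chi_k\le1$. Together with $f(0)=0$, this gives the bound on $f(0)-\inf f$.

\emph{Smoothness.} For $1\le l<l'$ put $\Pi_l=\prod_{i>l}(1-\gamma_i)$ and $\Pi_{ll'}=\prod_{i>l,\,i\ne l'}(1-\gamma_i)$. Each $\chi_k$ is multilinear in $\gamma$, and coin $l$ is irrelevant whenever a later coin shows heads. Therefore
\begin{equation}\label{eq:gate}
\sum_k\Big|\frac{\partial\chi_k}{\partial\gamma_l}\Big|\le2\Pi_l,\qquad\sum_k\Big|\frac{\partial^2\chi_k}{\partial\gamma_l\partial\gamma_{l'}}\Big|\le4\Pi_{ll'} .
\end{equation}
Move along a line at unit speed, and let $\nu_l$ be the squared speed on password block $l$, so that $\sum_l\nu_l\le1$. Since $\Gamma\ge0$, we have $\Gamma'^2\le2\|\Gamma''\|_\infty\Gamma$. Hence $|\dot\gamma_l|=O(\sqrt{\gamma_l\nu_l})=O(\gamma_l+\nu_l)$, and also $|\ddot\gamma_l|=O(\nu_l)$. Each of the sums
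\[
\sum_l\gamma_l\Pi_l,\qquad\sum_{l<l'}\gamma_l\gamma_{l'}\Pi_{ll'},\qquad\sum_{l:\,l<l'}\gamma_l\Pi_{ll'},\qquad\sum_{l':\,l'>l}\gamma_{l'}\Pi_{ll'}
\]
adds probabilities of disjoint events, so it is at most $1$. It follows that
\[
\sum_l(\gamma_l+\nu_l)\Pi_l\le2,\qquad\sum_{l<l'}(\gamma_l+\nu_l)(\gamma_{l'}+\nu_{l'})\Pi_{ll'}\le4 .
\]
By \eqref{eq:gate}, $\sum_k(|\dot\chi_k|+|\ddot\chi_k|)=O(1)$. The brackets in $f_1$ and their first two derivatives are uniformly bounded. The second derivative of $\sum_k\Phi(z_k)$ is $O(\sum_k\nu_k)$. By \eqref{eq:one}, only one term of $f_2$ contributes at any point. Thus $|\ddot f|=O(1)$.

\emph{Stationary points.} Say that a block of size $h$ is \emph{pulled toward} $v$ if its match with $v$ is at most $0.7$ and, on the block,
\[
\partial_jf=\frac{w_j}{100}-\frac{\lambda_jv_j\tanh'(\sqrt h\,w_j)}{\sqrt h}\qquad\text{with all }\lambda_j\ge1 .
\]
Put $t_j=\sqrt h\,v_jw_j$. Since $\tanh2>0.96$, at least $h/8$ coordinates of a pulled block have $t_j\le2$. Since $\tanh'2>0.07$, these satisfy $\sqrt h\,v_j\partial_jf\le t_j/100-\tanh't_j\le-0.02$. So a pulled block forces $\|\nabla f\|\ge0.02/\sqrt8>1/200$.

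Assume $z_{K_0}\le0.7$. We find a pulled block. If some $z_l$ lies in $[0.6,0.7]$, then \eqref{eq:gate} gives $\partial f/\partial z_l\le-A_2+2\|\Gamma'\|_\infty(A_1+2)=-1$, so password block $l$ is pulled.

Otherwise, let $k-1$ be the last index with $z_{k-1}>0.7$, taking $k=1$ if there is none. Then $k\le K_0$. Locally $\chi_k=1$ and all other $\chi_l$ vanish. There are three cases.
\begin{itemize}
\item If $y_k\le0.7$, the key block is pulled toward key $k$. Indeed $f_1$ contributes $A_1$ to each $\lambda_j$, and by \eqref{eq:one} $f_2$ changes it by at most $\|\Gamma'\|_\infty$.
\item If $y_k>0.7$ and $x_k\le0.7$, then locally $f_2=-x_k$. The payload block is pulled, with $\lambda_j=1+\Gamma'(x_k)(1+z_k)$.
\item If $y_k>0.7$ and $x_k>0.7$, then password block $k$ is pulled, with $\lambda_j=1+A_2\Phi'(z_k)$.\qedhere
\end{itemize}
\end{proof}

\subsection{The hard dataset}\label{app:instance}
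Put $\alpha_0=200\alpha$ and
\[
\cL_\iota(w)=\frac{\alpha_0^2D}G\,f_\iota\Big(\frac{Gw}{\alpha_0D}\Big)\quad(\iota=1,2),\qquad\cL=\cL_1+\cL_2 .
\]
From now on, matches are evaluated at the rescaled point. Take $c_1=\min\{1/4,(200D)^{-2}\}$. For separated keys, Lemma~\ref{lem:f} shows that $\cL$ is $G$-smooth with $\cL(0)-\inf\cL\le\Delta$, and that $\|\nabla\cL\|\le\alpha$ implies $z_{K_0}>0.7$. The gradient of each term of $\cL_2$ is supported on $W$ and has entries at most $200A_1\alpha/\sqrt B$ in absolute value. We set $c_2=400A_1$.

Let $n_0=\max\{2Q,\lceil\pi_*n\rceil\}\le n$ and $\pi=n_0/n\ge\pi_*$. Divide the first $n_0$ examples into $Q$ teams with sizes between $2$ and $2n_0/Q$. Choose numbers $\lambda_i$ with $1/2\le|\lambda_i|\le1$ that sum to zero in each team, using pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$. Define
\[
\ell_i(w)=\begin{cases}
\displaystyle\cL_1(w)+\frac{\cL_2(w)}\pi+\lambda_i\Big(\frac Q{2\pi}\Big)^{1/a}\sum_{j\in V_l}\tau_jw_j&\text{if $i$ is in team }l,\\[2mm]
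\cL_1(w)&\text{if }i>n_0 .
\end{cases}
\]
The average loss is $\cL$. For $j\in V_l$ we have $\tau_j(w)\le\tau_j$, since a team is at most a fraction $2\pi/Q$ of the examples. For $j\in W$ the deviation vanishes if $\pi_*=1$. Otherwise \eqref{eq:one} gives
\[
\tau_j(w)\le(\pi^{-\eta}+1)|\partial_j\cL_2(w)|\le c_2\alpha\pi_*^{-\eta}/\sqrt B=\bar\tau .
\]
All other deviations vanish. So the dataset belongs to the class whenever the keys are separated.

\subsection{The cost of each stage}
We show that the method does not solve the class if
\begin{equation}\label{eq:small}
n_0^2\rho\bar e\le c_3K_0B
\end{equation}
for a small constant $c_3$. Since $n_0\le2\max(\pi_*n,Q)$, this proves the first claim of the proposition. The second follows because $\rho\bar e\le1<cKB$.

Put $e_t=e(m_t)$ for a $P$-method and $e_t=1$ otherwise. With probability at least $0.95$ over the method's coins, $\sum_t\rho_te_t\le\beta:=20\rho\bar e$. Fix such coins. Each $w_t$ is now a function of the earlier releases. Set $w_{T+1}=\hat w$ and $\rho_{T+1}=1$.

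Call a step $t\le T$ \emph{$k$-active} if $y_k(w_t)>0.6$. Let $E_k$ be the event that
\[
z_{K_0}(\hat w)>0.7\qquad\text{and}\qquad\sum_{t\ k\text{-active}}\rho_te_t\le2\beta/K_0 .
\]
If the keys are separated and the method succeeds, then by \eqref{eq:one} at least half of the events $E_k$ occur. We will show that $\Pr[E_k]\le0.1$ for every $k$, over the unconditioned secrets and the releases. The probability of separation and success is then at most $0.05+0.2$. Solving the class would make it at least $0.99\cdot\frac23$, so this suffices.

Fix $k$ and run the method on three datasets, with laws $\mathbb P_1,\mathbb P_2,\mathbb P_3$ for the secrets and releases.
\begin{enumerate}
\item The first is the dataset above.
\item In the second, we replace by zero the factor $\Gamma(x_k)$, the quantities $\gamma_l$ and $\Phi(z_l)$ for $l\ge k$, and the factors $\Gamma(y_l)$ for $l>k$. This dataset involves no secret of a later stage, and does not involve password $k$.
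\item In the third, we also delete the term $\Gamma(y_k)x_k$ of $f_2$. This dataset does not involve payload $k$ either.
\end{enumerate}
Say that a point \emph{guesses} if $z_l\ge0.5$ for some $l\ge k$ or $y_l\ge0.5$ for some $l>k$. Say that it \emph{decodes} if $x_k\ge0.5$. At a point that does neither, the first two datasets have the same individual gradients.

Put $\vartheta=10^{-5}/n^2$ and define two times.
\begin{itemize}
\item $T_1$ is the first $t$ at which the sum of $\rho_{t'}e_{t'}$ over $k$-active $t'\le t$ exceeds $2\beta/K_0$. It is $T+1$ if there is no such $t$.
\item $T_2$ is the first $t\le T+1$ at which the sum of $\rho_{t'}$ over those $t'\le t$ where $w_{t'}$ guesses or decodes exceeds $\vartheta$. It is $\infty$ if there is no such $t$.
\end{itemize}
Given the secrets, the events $\{T_1=t\}$ and $\{T_2=t\}$ are determined by the releases before step $t$. Also $E_k\subseteq\{T_2\le T_1\}$.

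\emph{From the first dataset to the second.} The event $\{T_2\le T_1\}$ is determined by the secrets and the releases strictly before $\min(T_1,T_2)$. By the chain rule and Lemma~\ref{lem:kl} with $\zeta=2$, the laws of these variables under $\mathbb P_1$ and $\mathbb P_2$ have divergence at most $92n^2\vartheta<10^{-3}$. Pinsker's inequality gives
\begin{equation}\label{eq:12}
\mathbb P_1[E_k]\le\mathbb P_2[T_2\le T_1]+0.03 .
\end{equation}
If $T_2\le T_1$, then one of the following events occurs:
\[
S_1=\Big\{\sum_{t\le T+1}\rho_t\mathbf 1\{w_t\text{ guesses}\}>\frac\vartheta2\Big\},\qquad
S_2=\Big\{\sum_{t\le T_1}\rho_t\mathbf 1\{w_t\text{ decodes}\}>\frac\vartheta2\Big\}.
\]
Under $\mathbb P_2$ the points $w_t$ are independent of the secrets to be guessed. Under $\mathbb P_3$ they are independent of payload $k$. Since $\sum_{t\le T+1}\rho_t\le2$, Markov's inequality and \eqref{eq:guess} give, for large $c_0$,
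\begin{equation}\label{eq:rare}
\mathbb P_2[S_1]\le\frac4\vartheta\cdot2K_0e^{-b/8}\le0.01,\qquad\mathbb P_3[S_2]\le\frac4\vartheta e^{-B/8}\le e^{-B/16}.
\end{equation}

\emph{From the second dataset to the third.} Their gradients differ only at $k$-active steps, only for the first $n_0$ examples, and only on $W$. Each entry differs by $O(\alpha/(\pi\sqrt B))$. In both datasets, the masked gradient of an example in team $l$ has norm at least
\[
\frac12\Big(\frac Q{2\pi}\Big)^{1/a}\Big(\sum_{j\in m_t\cap V_l}\tau_j^2\Big)^{1/2}.
\]
By \eqref{eq:lip}, \eqref{eq:eff} and $\pi\ge\pi_*$, Lemma~\ref{lem:kl} therefore applies to a $P$-method with $\zeta^2=O(e_t)$. For a general method it applies with $\zeta^2=4e_t$. Hence the laws of the secrets and the releases strictly before $T_1$ satisfy
\[
\mathrm{KL}(\mathbb P_2\,\|\,\mathbb P_3)=O(n_0^2\beta/K_0)=O(c_3B),
\]
by the chain rule and \eqref{eq:small}. These variables determine $S_2$. Data processing to its indicator gives
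\[
\mathbb P_2[S_2]\le\frac{\mathrm{KL}(\mathbb P_2\,\|\,\mathbb P_3)+\ln2}{\ln(1/\mathbb P_3[S_2])}\le\frac{O(c_3B)+\ln2}{B/16}\le0.05
\]
for small $c_3$ and large $c_0$. With \eqref{eq:12} and \eqref{eq:rare}, we obtain $\mathbb P_1[E_k]\le0.09$.\qed

\section{Proofs of the lower bounds}\label{app:lower}
Condition \eqref{eq:H} implies $b\le\lfloor d/8\rfloor$. Unless stated otherwise, we take $Q=1$ and write $V=V_1$.

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}
Let $u$ attain the maximum in \eqref{eq:R} and write $R=R(P)$, so that $1\le R^2\le d$. Every $p\in P$ satisfies
\[
p\le u/R^2\qquad\text{or}\qquad p\ge uR^{2/\eta}.
\]
Take $B=\min\{\lfloor d/8\rfloor,\max(b,\lceil1/u\rceil)\}$, so that $1/(16u)\le B\le2b/u$. Let $\tau$ equal $\bar\tau=\frac\Lambda2(2B)^{-1/s}$ on $W$, equal $\frac\Lambda2|V|^{-1/s}$ on $V$, and vanish elsewhere. Then $\|\tau\|_s\le\Lambda$. Since $\alpha\le\Lambda d^{-\eta/2}$,
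\[
\sqrt B\,(\alpha/\Lambda)^{1/\eta}\le\pi_*\le O(1)\cdot\sqrt B\,(\alpha/\Lambda)^{1/\eta}.
\]
Proposition~\ref{prop} gives $n=\Omega(n_*(\Lambda)/\sqrt{\bar e})$. With $V=\emptyset$ and $\bar e=1$, this proves (iii).

For (ii) it remains to choose $V$ so that $\bar e=O(b/R^2)$. If $R^{2/\eta}<8b$, then $\bar e\le1$ suffices. Otherwise take $|V|=\lceil b/(uR^{2/\eta})\rceil\le d/4$.

If $p\le u/R^2$, then $\E e(m)\le\Pr[m\cap W\ne\emptyset]\le2pB\le4b/R^2$.

If $p\ge uR^{2/\eta}$, then $p|V|\ge b$. Also $uR^{2/\eta}\le1$, so $|V|/B\le32b/R^{2/\eta}$. By the Chernoff bound for sampling without replacement, $|m\cap V|\ge p|V|/2$ except with probability $e^{-b/8}\le1/d$. In that case $\sum_{j\in m\cap V}\tau_j^2\ge p\Lambda^2|V|^{-\eta}/8$. Using $\alpha^2\pi_*^{-2\eta}\le\Lambda^2B^{-\eta}$ and $\E|m\cap W|=2pB$, we obtain
\[
\E e(m)\le\frac1d+16\Big(\frac{|V|}B\Big)^\eta=O(b/R^2).
\]
This proves (ii).\qed

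\subsection{Proof of Theorem~\ref{thm:profile}(ii) and (iii)}
Order the coordinates so that $\tau_1\ge\dots\ge\tau_d$.

For (ii), first take $B=\lfloor d/8\rfloor$ and $V=\emptyset$. As $\pi_*\le1$, Proposition~\ref{prop} gives $n=\Omega(\sqrt{Kd/\rho})$.

Next let $h\ge2b$ maximize $h\tau_h^s$. Then $(\tau^\flat_j)^s\le h\tau_h^s/j$ for every $j$, so $\|\tau^\flat\|_s^s\le h\tau_h^s(1+\ln d)$. Take $B=\min\{\lfloor h/2\rfloor,\lfloor d/8\rfloor\}\ge h/16$, $W=\{1,\dots,2B\}$ and $\bar\tau=\tau_h$. The proposition gives
\[
n^2\rho\ge cKB\Big(\frac{\tau_h\sqrt B}{c_2\alpha}\Big)^{2/\eta}=cK\Big(\frac{\tau_hB^{1/s}}{c_2\alpha}\Big)^{2/\eta},
\]
which is $n=\tilde\Omega(n_*(\|\tau^\flat\|_s))$.

For (iii), take $V=\{1,\dots,\lceil d/4\rceil\}$, $B=\lfloor d/8\rfloor$, any $W$ disjoint from $V$, and $\bar\tau=0$. Then $\pi_*=1$. A dense method keeps all coordinates, so $\bar e\le2\alpha^2/\sum_{j\in V}\tau_j^2\le8\alpha^2/\|\tau\|_2^2$. Proposition~\ref{prop} gives the claim.\qed

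\subsection{Proof of the lower bound in Theorem~\ref{thm:plain}}
Let all $\tau_j=\bar\tau=\tau_0$, take $B=\lfloor d/8\rfloor$, and put $X=\tau_0\sqrt d/\alpha$. Then $\pi_*=O(X^{-1/\eta})$ and $\alpha^2\pi_*^{-2\eta}\le\tau_0^2d$. With $Q=1$ and $\bar e\le1$, Proposition~\ref{prop} gives
\[
n=\Omega\big(\sqrt{Kd/\rho}\,X^{1/\eta}\big)=\Omega\big(n_*(\tau_0d^{1/s})\big).
\]
This settles the cases $a\ge2$ and $pd<8b$. It also shows that $n\ge d$, since $X^{1/\eta}\ge\sqrt d$ and $K\ge c_0$.

In the remaining case take $Q=\lfloor pd/(8b)\rfloor\le n/2$ and $|V_l|=\lfloor d/(4Q)\rfloor$, so that $p|V_l|\ge b$. The mask meets every $V_l$ except with probability at most $Qe^{-b}\le1/d$. Hence
\[
\bar e\le\frac1d+\frac{2pd}{Q^{2/a}}=O\big(b^2(pd)^{1-2/a}\big).
\]
In particular $Q^2\bar e\le3d^{1+2\eta}$. The assumption $K/\rho\ge c_0d^{2\eta}$ then gives $Q^2\rho\bar e<cKB$. So the maximum in Proposition~\ref{prop} is $\pi_*n$, and
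\[
n\ge\frac1{\pi_*}\sqrt{\frac{cKB}{\rho\bar e}}=\Omega(n_p/b).
\]
This completes the proof.\qed

\end{document}
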